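\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Price of Fake Transactions:\\
A Tight $3/4$ Efficiency Bound for Large Blocks\\ with a Bid-Independent Burn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a congested block, Bitcoin and Ethereum both run a first-price
auction, a format that gives the miner no reason to insert fake
transactions. Under correlated demand, an equilibrium of this auction
can capture as little as a $1-1/e$ fraction of the available value.
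This paper asks how much better one can do. We introduce the ``lottery
mechanism,'' a variant of Ethereum's EIP-1559 that uses on-chain
randomness. Like EIP-1559, it is incentive-compatible for myopic miners
(MMIC), proof against off-chain agreements, and dominant-strategy
incentive-compatible in uncongested blocks. When transactions are small
relative to the block, each of its Bayes-Nash equilibria captures a
$3/4-o(1)$ fraction of the optimal value net of the base fee, for every
demand distribution.

We prove that $3/4$ is the best possible constant for large blocks,
among all mechanisms whose burn depends only on which transactions are
confirmed and in which even a fully informed miner cannot profit from
fake transactions. This bound applies to the best individually rational
equilibrium, and to mechanisms that are randomized, interactive,
cryptographic, and tailored to the demand distribution. For
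deterministic MMIC mechanisms in this class that charge only winners,
the bound drops to $0.683$. Finally, if burned fees count as a loss,
some constant loss is unavoidable in large blocks even with arbitrary
burning and a miner that observes only the volume of demand.
\end{abstract}

\section{Introduction}\label{s:intro}

A blockchain sells its capacity through an auctioneer that it cannot
trust. The miner of a block chooses the block's contents and can create
any number of transactions under false names. A uniform-price auction
would allocate block space efficiently, but a miner could raise the
price by pretending that demand is high. Bitcoin therefore uses a
first-price auction (FPA). Ethereum's transaction fee mechanism (TFM),
the {\em 1559 mechanism}, burns a posted base fee and falls back on an
FPA when demand at that fee exceeds capacity.

Roughgarden~\cite{R21} asked whether one can improve on FPAs, and
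proposed three criteria: dominant-strategy incentive-compatibility for
users (DSIC), incentive-compatibility for myopic miners (MMIC), and
resistance to off-chain agreements between the miner and the users
(OCA-proofness). He showed that the 1559 mechanism meets the last two
always, and the first in uncongested blocks. Chung, Roughgarden, and
Shi~\cite{CRS24} later proved that no nontrivial truthful TFM with
finite blocks meets all three.

A designer who keeps MMIC and OCA-proofness should thus expect users to
bid strategically during demand spikes. Neither condition says what
happens next. OCA-proofness promises that {\em some} way of bidding
allocates the block well, but users need not have any reason to bid
that way. The 1559 mechanism has equilibria that lose $37\%$ of the
available value, however large the block (Example~\ref{ex:1559}).

Is this loss a defect of FPAs, or is it forced by the threat of fake
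transactions? How efficient can a TFM be at equilibrium?

\subsection*{The Answer for Large Blocks}

Say that a TFM has a {\em bid-independent burn} if the amount burned
depends only on which transactions are confirmed. FPAs and the 1559
mechanism have this property, and a burn that varies with the bids
invites evasion off-chain. For a block that holds $k$ unit-size
transactions, our main result has two halves.
\begin{itemize}
\item [(1)] There is a randomized TFM with a bid-independent burn that
is MMIC, OCA-proof, and DSIC in uncongested blocks, and in which every
Bayes-Nash equilibrium, for every demand distribution, obtains at least
a $\frac34(1-\frac1k)$ fraction of the optimal value net of the base fee.

\item [(2)] There is a demand distribution for which no protocol with a
bid-independent burn obtains more than a $\frac34+\frac{1}{9\sqrt k}$
fraction of the optimal welfare, in any individually rational
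equilibrium at which a fully informed miner cannot profit from fake
transactions.
\end{itemize}
The mechanism in~(1) has one round of public bids and knows nothing
about demand. The protocols in~(2) may interact with users, hide bids
from the miner, depend on the demand distribution, and select their
best equilibrium. Within this class, none of these powers improves the
worst case for large blocks. Randomization does improve it.

Here is where the constant comes from. A user with valuation~1 believes
that block space is equally likely to be free or to be contested by a
crowd with valuation~$\frac12$. Confirmation with probability~$y$ in the
contested state must cost at least $y/2$, or the crowd would take the
same deal. The miner can fake the crowd, so the user ends up paying
$y/2$ in {\em both} states, for an expected benefit of $y/2$. The user
might as well leave the contested block to the crowd, and then the
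expected welfare per slot is $\frac12\cdot1+\frac12\cdot\frac12=\frac34$.
The proof of~(2) makes this example robust to every possible design.
The mechanism in~(1) takes its cue from the example: it charges a user
a fixed amount in expectation, and lets the confirmation probability
adjust to demand.

\subsection*{Paper Structure}

Section~\ref{s:prelim} sets up the model, including the general
protocols to which our negative results apply.
Section~\ref{s:lottery} describes the lottery mechanism, for
transactions of varying sizes.

Section~\ref{s:results} proves the results.
Section~\ref{ss:ic} establishes the mechanism's three incentive
guarantees (Theorem~\ref{t:ic}). Section~\ref{ss:poa} proves the
efficiency guarantee~(1) (Theorem~\ref{t:poa}). It also shows that one
simple bid always comes within a quarter of the user's net valuation of
a best response (Theorem~\ref{t:regret}). Section~\ref{ss:barrier}
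proves the barrier~(2) (Theorem~\ref{t:barrier}), and
Section~\ref{ss:det} lowers it to $0.683$ for deterministic MMIC
mechanisms that charge only winners (Theorem~\ref{t:det}).
Section~\ref{ss:any} drops the assumptions about the burn and the
informed miner, and shows that the miner and users together still lose
a constant fraction of the optimum in large blocks
(Theorem~\ref{t:any}). This gives an impossibility result for
OCA-proofness that makes no reference to dominant strategies
(Corollary~\ref{cor:oca}). Section~\ref{s:disc} discusses the costs of
the new design and some open questions.

\subsection*{Related Work}

\paragraph{Impossibility results for TFMs.}
The impossibility theorems of Chung and Shi~\cite{CS23}, Chung,
Roughgarden, and Shi~\cite{CRS24}, and Gafni and Yaish~\cite{GY24}
concern mechanisms in which users have dominant strategies. Proposed
ways around them include Bayesian incentives~\cite{C22,GY22} and
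cryptography~\cite{GTW24,SCW23}, and~\cite{CRS24} asks whether the two
together suffice. Corollary~\ref{cor:oca} gives a negative answer when
demand is correlated, blocks are large, and any feasible set can be
confirmed. It says nothing about independent valuations. Randomized
confirmation rules appear in~\cite{C22,CS23,DSG24}, where they serve
other goals.

\paragraph{Credible and shill-proof auctions.}
Akbarpour and Li~\cite{AL20} and Komo, Kominers, and
Roughgarden~\cite{KKR24} characterize exactly optimal or efficient
auctions for an untrusted seller, focusing on one item and independent
valuations. The condition on the miner in Theorem~\ref{t:barrier} is a
version of the strong shill-proofness of~\cite{KKR24}. That paper also
uses the observation that a seller facing one real bidder can simulate
whichever competitors make the bidder pay the most.

\paragraph{The price of anarchy.}
The best guarantee we know of for an MMIC mechanism with a
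bid-independent burn and arbitrary demand is the $1-1/e$ bound for
pay-as-bid auctions~\cite{dK13,ST13}. Syrgkanis~\cite{S14} showed that
it is tight with correlated valuations. Our proof of
Theorem~\ref{t:poa} follows the standard smoothness argument, with a
deviation that depends only on a user's own valuation;
see~\cite{RST17}. Roughgarden~\cite{R14} derived barriers for entire
classes of mechanisms from complexity theory. The barrier here comes
from the seller's incentives.

\paragraph{Proportional allocation.}
The ingredients of the lottery mechanism have precedents. Allocation in
proportion to payment is Kelly's mechanism~\cite{K97}. Johari and
Tsitsiklis~\cite{JT04} proved that its pure equilibria are
$3/4$-efficient under complete information; under incomplete
information the tight bound is $1/2$~\cite{CV16,CST16}. Their $3/4$
reflects the market power of a large user, whereas ours reflects
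uncertainty about demand and persists when all users are small. Our
price is a one-good first-price pacing equilibrium with a limit on each
buyer's quantity. Conitzer et al.~\cite{C19} showed that first-price
pacing equilibria are shill-proof, and Lemma~\ref{l:rev} is the
analogous fact here. Sampling with probability $\min\{1,b/p\}$ and
charging $\max\{b,p\}$ is the threshold sampling scheme of Duffield,
Lund, and Thorup~\cite{DLT01}.

\section{Preliminaries}\label{s:prelim}

\subsection{The Basic Model}

We work in the single-block model of~\cite{R21}. A block has
capacity~$C$. A transaction~$t$ has a public size $s_t\le s$ and a
private valuation~$v_t$ per unit of size. Each transaction belongs to a
different risk-neutral user, who may abstain and receive utility~0. The
miner bears a cost $\mu\ge0$ per unit of confirmed size. Given a base
fee $r\ge0$, the {\em net valuation} of~$t$ is $w_t=v_t-r-\mu$.

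A TFM specifies the allowed bids, the valid blocks, and an intended
rule for building a block from the {\em mempool}~$M$ of submitted bids.
A valid block determines which transactions are confirmed, their
nonnegative payments, and how much of those payments is burned. The
miner receives the rest. As in~\cite{CS23}, a block may list bids that
end up unconfirmed, and the outcome may depend on random bits that are
drawn after the block is fixed and that the miner cannot predict or
bias. The confirmed transactions must always have total size at
most~$C$. Utilities are expectations over the random bits.

The {\em joint utility} of the miner and the users is the total value
of the confirmed transactions, less the miner's cost and the burn. Our
benchmark is the best joint utility available when exactly the base fee
is burned:
\[
\OPT=\max\Big\{\sum_{t\in B}s_tw_t \;:\; \sum_{t\in B}s_t\le C\Big\}.
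\]
When $r=\mu=0$, this is the maximum {\em welfare}, meaning the total
value of the confirmed transactions.

\begin{definition}[MMIC and OCA-Proofness~\cite{R21}]
A TFM is {\em MMIC} if, for every mempool, the intended block maximizes
the miner's utility among all valid blocks, including those with fake
transactions. It is {\em OCA-proof} if there is an individually
rational bidding strategy such that, for every set of transactions and
valuations, the intended block for these bids maximizes the joint
utility over all bids and valid blocks.
\end{definition}

\begin{definition}[Bid-Independent Burn]
The burn is {\em bid-independent} if there is a function~$Q$ such that
the total burn is $Q(B)$ whenever~$B$ is the confirmed set.
\end{definition}

This condition is the natural defense against evasion of the burn. If
two blocks surely confirm the same transactions but burn different
amounts, the miner and users can publish the cheaper one and settle up
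off-chain (cf.~\cite[Lemma 4.2]{CRS24}).

\subsection{Equilibria}

An {\em environment} is a distribution over finite sets of transactions
and their valuations, with arbitrary correlation and with $\E[\OPT]$
finite. A user observes its own transaction and possibly other signals.
An {\em equilibrium} of an MMIC TFM is a (possibly mixed) Bayes-Nash
equilibrium among the users, with the miner following the intended rule.

\begin{example}[The 1559 Mechanism Can Lose a $1/e$ Fraction]\label{ex:1559}
This is a $k$-slot version of the example in~\cite{S14}. With unit
sizes, the 1559 mechanism confirms the $k$ highest bids that are at
least $r+\mu$, and winners pay their bids. Measure bids net of $r+\mu$.
There are $k$ users with net valuation~1. A number
$\theta\in[0,1-1/e]$ is drawn with distribution function
$F(\theta)=1/(e(1-\theta))$, so that $\Pr[\theta=0]=1/e$ and
$\E[\theta]=1-2/e$. If $\theta>0$, there are $k+1$ more users with net
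valuation~$\theta$. Users observe only their own valuations.

Suppose the first group bids~0 and the second bids~$\theta$. A member of
the second group cannot win for less than~$\theta$. A member of the
first earns $1/e$, and a bid of $b\in[0,1]$ would earn at most
$(1-b)F(b)\le1/e$. This is therefore an equilibrium. Its expected joint
utility is $k(1/e+\E[\theta])=(1-1/e)k$, while $\OPT=k$.
\end{example}

\subsection{General Protocols}\label{ss:protocols}

Our negative results hold in a much larger design space. For them we
take unit sizes, $C=k$, and $\mu=0$, and we compare to the maximum
welfare. A base fee, if there is one, is part of the burn.

\begin{definition}[Protocol]
A {\em protocol} has a miner and addresses $1,\ldots,n$. Each address
is idle or runs a strategy, which is an arbitrary randomized and
interactive program, and the miner also runs a strategy. The strategies
determine a distribution over outcomes. An outcome consists of a set of
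at most~$k$ confirmed non-idle addresses, a nonnegative payment by each
non-idle address, and a nonnegative burn of at most the total payment.
The miner receives what is not burned. The miner may also run any
address that no user holds, in which case it makes that address's
payment. The protocol cannot tell who runs an address.
\end{definition}

We assume nothing about who sees which messages. In particular, the
protocol may be carried out by a trusted party, which models ideal
cryptography.

\begin{definition}[Miner-Proof Equilibrium]\label{d:mp}
Fix an intended miner strategy, which uses no information beyond what
the protocol shows the miner. Let $\sigma_i(v)$ be the strategy of a
user with address~$i$ and valuation~$v$ in a Bayes-Nash equilibrium
among the users. The equilibrium is:
\begin{itemize}
\item [(a)] {\em miner-proof} if, at every valuation profile in the
support, the miner cannot raise its expected utility by also running
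fake addresses;
\item [(b)] {\em individually rational} if, whenever each non-idle
address~$i$ runs $\sigma_i(v_i)$ for one of its possible
valuations~$v_i$, with probability~1 no address~$i$ pays more
than~$v_i$.
\end{itemize}
\end{definition}

Every equilibrium of an MMIC TFM is miner-proof. Condition~(b) follows
from the individual rationality of bidding strategies in~\cite{R21},
and is weaker in that it allows losers to pay.

\section{The Lottery Mechanism}\label{s:lottery}

The lottery mechanism burns a base fee, as the 1559 mechanism does, and
it also asks each user for a tip and a cap. It differs in how it treats
a tip that is too small.

\paragraph{Tips buy probability.}
A bid is a {\em tip}~$b_t$ and a {\em cap}~$c_t$ with
$0\le b_t\le c_t\le4b_t$. Both are quoted per unit of size, on top of
$r+\mu$. Each block has a {\em price}~$p\ge0$.
\begin{enumerate}
\item If the price is below the tip, the transaction is confirmed and
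pays its tip.
\item If the price is between the tip and the cap, the transaction is
confirmed with probability $b_t/p$, and it pays~$p$ if confirmed.
\item If the price is above the cap, the transaction is excluded.
\end{enumerate}
To handle ties, let $g_t(p)$ equal~1 for $p\le b_t$ and $b_t/p$
otherwise, and define the lower and upper demands
\[
d_t(p)=g_t(p)\cdot\mathbf 1[p<c_t],\qquad
D_t(p)=g_t(p)\cdot\mathbf 1[p\le c_t].
\]
The function $d_t$ is nonincreasing and right-continuous, and $D_t(p)$
is its left limit at every $p>0$. In particular, $D_t(p)\le d_t(p')$
whenever $p'<p$.

\paragraph{The price clears the market in expectation.}
Let $K=C-s$, which leaves room for rounding. If all sizes are~1 and $C$
is an integer, let $K=C$ instead. We assume that $K\ge s$.

\begin{definition}[Lottery Mechanism]\label{d:lottery}
\mbox{}
\begin{itemize}
\item [(a)] A valid block consists of a list of bids, a price $p\ge0$,
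and a probability $x_t\in[d_t(p),D_t(p)]$ for each listed bid, such that
$\sum_ts_tx_t\le K$, with equality if $p>0$.
\item [(b)] Each listed transaction~$t$ is confirmed with
probability~$x_t$, using Lemma~\ref{l:round} below. If confirmed, it
pays $r+\mu+\max\{b_t,p\}$ per unit of size, of which $r$ is burned.
Otherwise it pays nothing.
\item [(c)] The intended block for a mempool~$M$ uses the least $p\ge0$
with $\sum_{t\in M}s_td_t(p)\le K$. Starting from $x_t=d_t(p)$, it raises
the $x_t$'s toward $D_t(p)$ one at a time, in a fixed order, until
$\sum_ts_tx_t=K$ or none can be raised. It lists the bids with $x_t>0$.
\end{itemize}
\end{definition}

The intended block is valid: if $p>0$, lower demand exceeds~$K$ at all
smaller prices, so $\sum_ts_tD_t(p)\ge K$. It is also short. All but at
most one of its bids have $x_t=g_t(p)$ and $p\le c_t\le4b_t$, and hence
$x_t\ge\frac14$. The listed transactions therefore have total size at
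most $4K+s$, however large the mempool.

The rounding step is systematic sampling~\cite{M49}, with a size bound
in the style of~\cite{ST93}.

\begin{lemma}[Rounding]\label{l:round}
For every valid block, one can draw a set of total size at most~$C$
that contains each listed transaction~$t$ with probability~$x_t$.
\end{lemma}

\begin{proof}
Sort the transactions by nonincreasing size and give them consecutive
intervals of the form $[a,a+x_t)$, starting at~0. Draw $U$ uniformly
from $[0,1)$ and select~$t$ if its interval contains one of
$U,U+1,U+2,\ldots$. This happens with probability~$x_t$. Let $f(z)$ be
the size of the transaction whose interval contains~$z$, or~0 if there
is none. Because $f$ is nonincreasing, the selected size is
\[
\sum_{i\ge0}f(U+i)\le s+\int_0^\infty f(z)\,dz\le s+K.
\]
With unit sizes and an integer $K=C$, only $C$ of the points lie in
$[0,K)$.
\end{proof}

\section{Main Results: How Efficient Can a TFM Be?}\label{s:results}

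Table~\ref{table:main} summarizes this section. The second and third
rows together form the main result.

\begin{table}[h]
\begin{center}
\begin{tabular}{|p{8.4cm}|c|c|}\hline
Mechanism or class & Efficiency & Source\\ \hline
The 1559 mechanism & $\le1-1/e$ & Ex.~\ref{ex:1559}\\
The lottery mechanism & $\ge3/4$ & Thm.~\ref{t:poa}\\
Miner-proof, bid-independent burn & $\le3/4$ & Thm.~\ref{t:barrier}\\
\quad also deterministic, MMIC, only winners pay & $\le0.683$ & Thm.~\ref{t:det}\\
All protocols & $\le34/35$ & Thm.~\ref{t:any}\\ \hline
\end{tabular}
\caption{Worst-case ratio of equilibrium joint utility to the optimum,
in the limit of large blocks. The third and fourth rows concern
individually rational equilibria.}\label{table:main}
\end{center}
\end{table}

\subsection{The Lottery Mechanism Is MMIC, OCA-Proof, and Usually DSIC}\label{ss:ic}

Call $\max\{b_t,p\}$ the {\em premium} of a confirmed transaction. In
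every valid block, the expected premium satisfies
\begin{equation}\label{eq:premium}
x_t\max\{b_t,p\}\le b_t,\qquad\text{with equality if }p<c_t.
\end{equation}
Let $R(M)$ be the miner's utility from the intended block for~$M$. In
this block, $x_t=1$ whenever $b_t>p$, and $\sum_ts_tx_t=K$ unless $p=0$.
Thus
\begin{equation}\label{eq:R}
R(M)=\sum_{t\in M}s_tx_t\max\{b_t,p\}=pK+\sum_{t\in M}s_t(b_t-p)^+ .
\end{equation}

\begin{lemma}[No Block Extracts More]\label{l:rev}
In every valid block, which may list bids from outside~$M$, the bids
from~$M$ pay a total expected premium of at most $R(M)$.
\end{lemma}

\begin{proof}
Let $p$ be the intended price for~$M$. Let $p'$ and $x'$ be the price
and probabilities of the given block, with $x'_t=0$ for unlisted~$t$.
If $p'\le p$, then by~\eqref{eq:R},
\[
\sum_{t\in M}s_tx'_t\max\{b_t,p'\}
\le\sum_{t\in M}s_tx'_t\big(p+(b_t-p)^+\big)\le R(M).
\]
If $p'>p$, every $t\in M$ with $x'_t>0$ has $c_t\ge p'>p$.
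By~\eqref{eq:premium}, its expected premium is exactly~$b_t$ in the
intended block and at most~$b_t$ in the given one.
\end{proof}

\begin{theorem}[Incentive Guarantees]\label{t:ic}
The lottery mechanism is MMIC and OCA-proof. Abstaining is optimal for
every user with $w_t<0$. If these users abstain and the remaining
transactions have total size at most~$K$, the bid $b_t=c_t=0$ is a
dominant strategy for each remaining user.
\end{theorem}

\begin{proof}
Per unit of size, the miner gains the premium from a confirmed real
transaction and loses $r+\mu$ on a confirmed fake one.
Lemma~\ref{l:rev} therefore implies MMIC.

The joint utility of a valid block is at most $\sum_ts_tx_tw_t$, summed
over real transactions, where $0\le x_t\le1$ and $\sum_ts_tx_t\le K$.
Suppose that users abstain when $w_t<0$ and otherwise bid
$b_t=c_t=w_t$, which is individually rational. The intended block then
has $x_t=1$ for $w_t>p$ and $x_t=0$ for $w_t<p$, and it has
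$\sum_ts_tx_t=K$ unless $p=0$. This is an optimal solution of the
fractional knapsack problem, so the mechanism is OCA-proof.

Confirmation costs at least $r+\mu$ per unit, so a user with $w_t<0$
cannot gain by bidding. Under the last hypothesis, the price is~0 and
every bidder is confirmed, whatever the bids. Each pays its tip as its
premium, so a tip of~0 is best.
\end{proof}

\subsection{Every Equilibrium Is Nearly $3/4$-Efficient}\label{ss:poa}

The {\em quarter strategy} is to abstain if $w_t<0$, and otherwise to
bid $b_t=w_t/4$ and $c_t=w_t$.

\begin{lemma}[Utility of the Quarter Strategy]\label{l:quarter}
If a user with $w_t\ge0$ plays the quarter strategy and the intended
block has price~$p$, its utility is at least $s_t(\frac34w_t-p)^+$.
\end{lemma}

\begin{proof}
A confirmed transaction's premium never exceeds its cap, so the utility
is nonnegative. This settles the case $p\ge w_t$. Suppose $p<w_t$. If
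$p\le w_t/4$, the transaction is surely confirmed and the utility per
unit is $\frac34w_t$. Otherwise the utility per unit is
\[
\frac{w_t}{4p}\,(w_t-p)=\frac34w_t-p+\frac{(w_t-2p)^2}{4p}
\ge\frac34w_t-p.\qedhere
\]
\end{proof}

\begin{theorem}[Efficiency Guarantee]\label{t:poa}
In every environment, every equilibrium of the lottery mechanism has
expected joint utility at least
\[
\frac34\cdot\frac{K-s}{C}\cdot\E[\OPT].
\]
The factor $(K-s)/C$ equals $1-2s/C$ in general, and $1-1/k$ for unit
sizes and $C=k$.
\end{theorem}

\begin{proof}
Let $\gamma=(K-s)/C\in[0,1]$. Fix the realized transactions, their
valuations, and the mempool~$M$ of equilibrium bids. Let $B^*$ be a set
that attains $\OPT$; its members have $w_t\ge0$. Let $\hat u_t\ge0$ be
the utility of~$t$'s user, and $p_t$ the price, if that user alone
switches to the quarter strategy.

We first bound $p_t$. If $p_t>0$, the block built after the switch has
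expected size~$K$. The transactions other than~$t$ account for at least
$K-s$ of this, their bids belong to~$M$, and their premiums are at
least~$p_t$. Lemma~\ref{l:rev} gives
\[
(K-s)\,p_t\le R(M),
\]
and this also holds if $p_t=0$. Now Lemma~\ref{l:quarter} and
$\sum_{t\in B^*}s_t\le C$ imply
\begin{equation}\label{eq:smooth}
\sum_t\hat u_t\;\ge\;\gamma\sum_{t\in B^*}s_t\Big(\frac34w_t-p_t\Big)
\;\ge\;\frac34\gamma\cdot\OPT-R(M).
\end{equation}
A user can play the quarter strategy whatever it observes, so its
expected equilibrium utility is at least the expectation of~$\hat u_t$.
Take expectations in~\eqref{eq:smooth} and add the miner's expected
utility $\E[R(M)]$ to both sides.
\end{proof}

The proof uses only that users do as well on average as they would by
switching to the quarter strategy. In particular, if all users play
that strategy, the guarantee holds for every valuation profile.

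\begin{remark}[Existence of Equilibria]
Suppose the environment is finite. Restrict bids to any finite set that
contains the quarter bids and is closed under replacing $(b,c)$ with
$(\min\{b,w\},w)$, for each possible net valuation $w\in[0,c)$.
Theorem~\ref{t:poa} still applies. The replacement never hurts a user
with net valuation~$w$: if $\max\{b,p\}\ge w$ the original bid earned at
most~0, and otherwise the outcome is unchanged. Nash's theorem, applied
to the game in which caps cannot exceed net valuations, therefore gives
an individually rational equilibrium.
\end{remark}

The quarter strategy also gives a user who cannot forecast demand a
safe way to bid.

\begin{theorem}[The Quarter Strategy Has Low Regret]\label{t:regret}
Whatever the other bids, a user with $w_t\ge0$ can gain at most
$s_tw_t/4$ by deviating from the quarter strategy.
\end{theorem}

\begin{proof}
Let $(p,x)$ describe the intended block under the quarter strategy, and
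$(p',x')$ the intended block under another bid. If $p'\ge p$, the other
bid earns at most $s_t(w_t-p)^+$ and Lemma~\ref{l:quarter} applies. If
$p'<p$, then $p>0$, and every other transaction~$o$ has
$x_o\le D_o(p)\le d_o(p')\le x'_o$. Hence
\[
s_tx_t=K-\sum_{o\ne t}s_ox_o\ge K-\sum_{o\ne t}s_ox'_o\ge s_tx'_t .
\]
By~\eqref{eq:premium}, the quarter strategy earns at least
$s_t(x_tw_t-w_t/4)$. The other bid earns at most $s_tx'_tw_t$.
\end{proof}

In the 1559 mechanism, no strategy guarantees regret below $s_tw_t/e$,
even with randomization. In Example~\ref{ex:1559}, every bid by a member
of the first group earns at most $1/e$, while bidding with hindsight
earns arbitrarily close to $\E[1-\theta]=2/e$.

\subsection{The $3/4$ Barrier}\label{ss:barrier}

\begin{theorem}[The Barrier]\label{t:barrier}
For every $k\ge1$ there is a finite environment with the following
property. In every protocol with a bid-independent burn, every
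miner-proof and individually rational equilibrium has expected welfare
at most
\[
\Big(\frac34+\frac1{9\sqrt k}\Big)\cdot\E[\OPT].
\]
\end{theorem}

Joint utility is at most welfare, so the bound applies to it as well.

A protocol that knows the environment has three ways to defeat the
example in Section~\ref{s:intro}. It can post a price equal to the high
valuation. It can count the users of each kind and so detect a
misreport. And it can burn enough to make a fake crowd unprofitable.
We prevent the second by making the counts random. We prevent the first
and third by repeating the example at many widely separated scales.

\paragraph{The ladder environment.}
We describe the construction in enough generality to reuse it in
Section~\ref{ss:det}. Fix a finite set $\Theta\subset(0,1)$ and positive
weights $\alpha$ and $(\beta_\theta)_{\theta\in\Theta}$ that sum to~1.
Fix $\eta$ with $0<\eta<\min\Theta$, and set
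\[
n=k+\lceil k/\eta\rceil,\qquad L=\lceil2^n/\eta\rceil,\qquad
v_j=(n/\eta)^j\quad(j=1,\ldots,L).
\]
For each {\em level}~$j$ there are the following states, where $Z$ is a
normalizing constant.
\begin{itemize}
\item The {\em quiet state}~$j$ has probability $\alpha/(Zv_j)$. There is
one user, at a uniformly random address, with valuation~$v_j$.
\item The {\em spike} $(j,\theta)$ has probability
$\beta_\theta/(Zkv_j)$. Every address holds a user. Independently, each
has valuation~$v_j$ with probability $k/n$, and valuation $\theta v_j$
otherwise.
\end{itemize}
Call a user with valuation~$v_j$ a {\em regular}, and a user with
valuation $\theta v_j$ an {\em opportunist}. Users observe only their
own addresses and valuations. Since $\theta>\eta$, different levels
share no valuations, so an opportunist knows the state. By Bayes' rule,
a regular at level~$j$ assigns probability~$\alpha$ to the quiet
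state~$j$ and probability~$\beta_\theta$ to the spike $(j,\theta)$.

Fix a protocol and an equilibrium as in Theorem~\ref{t:barrier}.
Measure payments and utilities at level~$j$ in units of~$v_j$. Let $x_j$
and $\pi_j$ be a regular's confirmation probability and expected payment
in the quiet state~$j$. Let $y_{j\theta}$ and $z_{j\theta}$ be the same
quantities in the spike $(j,\theta)$. All four are averaged over the
regular's address. Define
\[
\Lambda=\sum_\theta\beta_\theta(1-\theta),\qquad
Y_j=\sum_\theta\beta_\theta(1-\theta)\,y_{j\theta},\qquad
\bar Y=\frac1L\sum_jY_j .
\]

\begin{lemma}[Welfare]\label{l:welfare}
The ratio of the expected welfare to $\E[\OPT]$ is at most
\[
\frac{1-\Lambda+\bar Y}{1-\Lambda/(2\sqrt k)}.
\]
\end{lemma}

\begin{proof}
The spike $(j,\theta)$ confirms $ky_{j\theta}$ regulars in expectation,
so its expected welfare is at most $kv_j(\theta+(1-\theta)y_{j\theta})$.
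The quiet state~$j$ has welfare at most~$v_j$. Weighting by the
probabilities of the states, the expected welfare is at most
$(L/Z)(1-\Lambda+\bar Y)$.

The optimum is $v_j$ in the quiet state. In a spike with $N$ regulars it
is $v_j(k-(1-\theta)(k-N)^+)$. Because $N$ has mean~$k$ and variance at
most~$k$, we have $\E[(k-N)^+]=\frac12\E|N-k|\le\sqrt k/2$. Thus
$\E[\OPT]\ge(L/Z)(1-\Lambda/(2\sqrt k))$.
\end{proof}

It remains to show that $\bar Y$ is small. We use the incentives of the
opportunists, the miner, and the regulars, in that order. Let
$u_{ij\theta}\ge0$ be the equilibrium utility of an opportunist at
address~$i$ in the spike $(j,\theta)$.

\begin{lemma}[Opportunists Set a Price Floor]\label{l:opp}
For all $j$ and~$\theta$, we have $\frac1n\sum_iu_{ij\theta}\le\eta$ and
$z_{j\theta}\ge\theta y_{j\theta}-\eta$.
\end{lemma}

\begin{proof}
Each address holds an opportunist with probability $1-k/n$, and at most
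$k$ addresses are confirmed. Averaged over addresses, an opportunist is
thus confirmed with probability at most $k/(n-k)\le\eta$. Payments are
nonnegative, so the first claim follows.

An opportunist at address~$i$ could run $\sigma_i(v_j)$. Within a spike,
the other valuations are independent of its own, so it would obtain
exactly the confirmation probability and expected payment of a regular
at that address. Averaging over~$i$ gives
$\theta y_{j\theta}-z_{j\theta}\le\eta$.
\end{proof}

Call level~$j$ {\em bad} if $\eta v_j<Q(B)\le nv_j$ for some set~$B$ of
addresses, and {\em good} otherwise. Since $nv_j=\eta v_{j+1}$, each
set~$B$ makes at most one level bad. At most $2^n\le\eta L$ levels are
therefore bad.

\begin{lemma}[The Miner Can Fake a Spike]\label{l:miner}
At a good level~$j$, the burn in every spike is at most $\eta v_j$ with
probability~1, and $\pi_j\ge z_{j\theta}-\eta$ for all~$\theta$.
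\end{lemma}

\begin{proof}
By individual rationality, the payments in a spike total at most $nv_j$.
The burn is then at most $nv_j$, and so at most $\eta v_j$ because the
level is good.

Consider the quiet state~$j$ with its user at address~$i$. The miner can
draw valuations for the other addresses as in the spike $(j,\theta)$ and
run their equilibrium strategies. The outcome is distributed as in that
spike, conditioned on address~$i$ holding a regular. With or without
this deviation, the miner's utility is the payment of address~$i$ minus
the burn. The deviation is not profitable, and averaging over~$i$ gives
$z_{j\theta}-\eta\le\pi_j$.
\end{proof}

The next lemma is the reason for having many levels. Suppose that access
to spikes costs regulars more than it is worth to them. The protocol can
make them accept this deal only by also confirming them more often in
the quiet state than regulars one level down. A probability cannot
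increase substantially at more than a few levels.

\begin{lemma}[Regulars Opt Out]\label{l:ladder}
Suppose that $\kappa>1$, that $\zeta\ge0$, and that
$\alpha\pi_j\ge\kappa Y_j-\zeta$ at every good level. Then
\[
\bar Y\le\frac{\zeta+(3+\kappa)\eta}{\kappa-1}.
\]
\end{lemma}

\begin{proof}
A regular at level $j\ge2$ and address~$i$ could run
$\sigma_i(v_{j-1})$. If the state is quiet, the protocol then proceeds
exactly as in the quiet state $j-1$. In every state, individual
rationality limits the payment to $v_{j-1}\le\eta v_j$. Averaging the
equilibrium condition over addresses gives
\[
\alpha(x_j-\pi_j)+\sum_\theta\beta_\theta(y_{j\theta}-z_{j\theta})
\ge\alpha x_{j-1}-\eta .
\]
This also holds for $j=1$ with $x_0=0$, because a user can stay idle. By
Lemma~\ref{l:opp}, the sum on the left is at most $Y_j+\eta$. Hence
$\alpha\pi_j-Y_j\le\alpha(x_j-x_{j-1})+2\eta$. The right-hand side
telescopes, and so
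\[
\frac1L\sum_j\alpha\pi_j\le\bar Y+\frac1L+2\eta\le\bar Y+3\eta .
\]
At a bad level, $\alpha\pi_j\ge0\ge\kappa Y_j-\kappa$. Together with the
hypothesis, this shows that the left-hand side is at least
$\kappa\bar Y-\zeta-\kappa\eta$. Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:barrier}]
For $\kappa>1$, take $\Theta=\{\frac12\}$, $\alpha=\kappa/(1+\kappa)$,
and $\beta_{1/2}=1/(1+\kappa)$. At a good level,
Lemmas~\ref{l:opp} and~\ref{l:miner} give
\[
\alpha\pi_j\ge\tfrac12\alpha\,y_{j,1/2}-2\eta=\kappa Y_j-2\eta .
\]
By Lemma~\ref{l:ladder}, $\bar Y\le(5+\kappa)\eta/(\kappa-1)$, whatever
the protocol and equilibrium. Also $\Lambda=1/(2+2\kappa)$. As
$\eta\to0$ and then $\kappa\to1$, the resulting bound in
Lemma~\ref{l:welfare} tends to
\[
\frac{3/4}{1-1/(8\sqrt k)}\le\frac34+\frac3{28\sqrt k}
<\frac34+\frac1{9\sqrt k}.
\]
Some choice of $\kappa$ and~$\eta$ therefore gives the required
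environment.
\end{proof}

\subsection{Randomization Is Necessary}\label{ss:det}

The TFMs of~\cite{R21} are deterministic and charge only confirmed
transactions. In such a TFM the miner can fake the particular competing
bids that make a user pay the most, which leads to a stronger bound.

\begin{theorem}[The Deterministic Barrier]\label{t:det}
For every $k\ge1$ there is a finite environment with the following
property. In every deterministic MMIC TFM that has a bid-independent
burn and charges only confirmed transactions, every individually
rational equilibrium has expected welfare at most
$\big(0.683+\frac1{7\sqrt k}\big)\cdot\E[\OPT]$.
\end{theorem}

\begin{proof}
Let $\kappa>1$ and let $T$ be a multiple of~3. Use the ladder
environment with
\[
\Theta=\Big\{\frac1T,\frac2T,\ldots,\frac23\Big\},\qquad
\beta_\theta=\frac{\alpha}{\kappa T(1-\theta)},
\]
where $\alpha$ makes the weights sum to~1. Then
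$\kappa Y_j=\frac\alpha T\sum_\theta y_{j\theta}$ and
$\Lambda=2\alpha/(3\kappa)$. As $T\to\infty$, we have
$1/\alpha\to1+(\ln3)/\kappa$, and hence
$\Lambda\to\frac23/(\kappa+\ln3)$.

Fix a good level~$j$, an address~$i$, and a bid~$m$ drawn from
$\sigma_i(v_j)$. Let $\pi(m)$ be the payment of this bid when it is
alone. Let $y_\theta(m)$ and $z_\theta(m)$ be its confirmation
probability and expected payment in the spike $(j,\theta)$. A miner
whose mempool contains only~$m$ can add any realization of the other
bids in that spike. By MMIC and the bound on the burn in
Lemma~\ref{l:miner}, the payment of~$m$ in the spike is almost surely at
most $\pi(m)+\eta$. Only confirmed transactions pay, so
$z_\theta(m)\le(\pi(m)+\eta)\,y_\theta(m)$ for almost every~$m$. An
opportunist at address~$i$ could submit~$m$, and therefore
\[
y_\theta(m)\,\big(\theta-\pi(m)-\eta\big)\le u_{ij\theta}.
\]
It follows that $y_\theta(m)\le u_{ij\theta}/\sqrt\eta$ whenever
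$\theta>\pi(m)+\eta+\sqrt\eta$. At most $T(\pi(m)+\eta+\sqrt\eta)$
elements of~$\Theta$ fail this condition, so
\[
\frac1T\sum_\theta y_\theta(m)\le\pi(m)+\eta+\sqrt\eta
+\frac1{T\sqrt\eta}\sum_\theta u_{ij\theta}.
\]
Averaging over $m$ and~$i$ and using Lemma~\ref{l:opp}, we get
$\frac1T\sum_\theta y_{j\theta}\le\pi_j+3\sqrt\eta$. Thus
Lemma~\ref{l:ladder} applies with $\zeta=3\sqrt\eta$.

Let $\eta\to0$, then $T\to\infty$, then $\kappa\to1$. The bound
on~$\bar Y$ tends to~0, and $\Lambda$ tends to
$\frac23/(1+\ln3)=0.3176\ldots$. The bound in Lemma~\ref{l:welfare}
tends to a number less than $0.6824+0.13/\sqrt k$.
\end{proof}

For every $k\ge25$, the guarantee of the lottery mechanism exceeds this
bound.

\subsection{Arbitrary Burning and an Uninformed Miner}\label{ss:any}

Theorem~\ref{t:barrier} restricts the burn and guards against a miner
that knows the valuations. Our last theorem shows that a constant loss
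remains without either assumption, in an environment with two states
and three valuations.

There are $n=k^2$ addresses. The state is quiet with
probability~$\frac23$ and a spike with probability~$\frac13$.
Independently of the state and of the other addresses, each address
holds a {\em high} user with valuation~7 with probability $k/(2n)$, and
a {\em low} user with valuation~1 with probability $k/(2n)$. Each
remaining address is vacant in the quiet state and holds an opportunist
with valuation~5 in the spike. Users observe their own addresses and
valuations. The miner observes the state and which addresses are
vacant, and otherwise only what the protocol shows it. The miner is now
an ordinary player, whose equilibrium strategy may depend on what it
observes and may use fake addresses.

\begin{theorem}[Every Protocol Loses a Constant Fraction]\label{t:any}
In this environment, every Bayes-Nash equilibrium of every protocol has
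expected joint utility at most $(\frac{34}{35}+o(1))\cdot\E[\OPT]$,
where the $o(1)$ term depends only on~$k$ and vanishes as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $x_H,\pi_H$ be a high user's confirmation probability and expected
payment in the quiet state, and $y_H,z_H$ the same in the spike, all
averaged over addresses. Define $x_L,\pi_L,y_L,z_L$ likewise for a low
user. Let $kq$ be the expected burn in the spike, let $A=2x_L+y_L$, and
let $\epsilon=5/(k-1)$. We use four equilibrium conditions.

As in Lemma~\ref{l:opp}, an opportunist's average utility is at most
$5k/(n-k)=\epsilon$, and it can imitate a high user. Thus
\begin{equation}\label{eq:b1}
z_H\ge5y_H-\epsilon .
\end{equation}
A low user can stay idle, so
\begin{equation}\label{eq:b2}
2\pi_L+z_L\le A .
\end{equation}
A high user can imitate a low one. The state, the other valuations, and
the miner's observation have the same joint distribution for both, so
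by~\eqref{eq:b2},
\begin{equation}\label{eq:b3}
2(7x_H-\pi_H)+7y_H-z_H\ge7A-(2\pi_L+z_L)\ge6A .
\end{equation}
In the quiet state, the miner can run the opportunist strategy at every
vacant address and itself behave as in the spike. This earns
$\frac k2(z_H+z_L)-kq$ in expectation, while its equilibrium utility in
that state is at most $\frac k2(\pi_H+\pi_L)$. Since $z_L\ge0$, and
hence $2\pi_L\le A$ by~\eqref{eq:b2},
\begin{equation}\label{eq:b4}
2\pi_H\ge2z_H-4q-A .
\end{equation}
Substituting~\eqref{eq:b4} and then~\eqref{eq:b1} into~\eqref{eq:b3},
and using $x_H\le1$, gives
\[
10x_L\le5A\le14+4q-8y_H+3\epsilon .
\]
The expected joint utility is at most $\frac k2(7+x_L)$ in the quiet
state and at most $k(5+y_H-q)$ in the spike. Overall it is at most
\[
\frac k3\,(12+x_L+y_H-q)\le\frac k3\,(13.4+0.2y_H-0.6q+0.3\epsilon)
\le\frac k3\,(13.6+0.3\epsilon).
\]
The numbers of high and low users each have mean $k/2$ and variance at
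most $k/2$. The expected optimum is therefore $4k-O(\sqrt k)$ in the
quiet state and $6k-O(\sqrt k)$ in the spike, and
$\E[\OPT]=\frac k3(14-o(1))$. Finally, $13.6/14=34/35$.
\end{proof}

\begin{corollary}[No Equilibrium Is OCA-Proof]\label{cor:oca}
Let $k$ be sufficiently large. Consider a protocol with $k^2$ addresses
in which the miner and users, acting together, can surely confirm any
given set of at most~$k$ users at a finite expected burn. Then there is
a finite environment in which every Bayes-Nash equilibrium has strictly
lower expected joint utility than some off-chain agreement.
\end{corollary}

\begin{proof}
Multiply the three valuations by a constant~$V$. Theorem~\ref{t:any} is
unaffected, since it holds for all protocols in any unit of currency.
There are finitely many sets of users, so an agreement can always
confirm an optimal set at a burn bounded independently of~$V$. As~$V$
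grows, the ratio of its expected joint utility to $\E[\OPT]$ tends to~1.
\end{proof}

\section{Discussion}\label{s:disc}

\paragraph{The lottery mechanism vs.\ the 1559 mechanism.}
The two mechanisms behave alike in uncongested blocks. In a demand
spike, a user who has underestimated the price is shut out by the 1559
mechanism. The lottery mechanism sells that user as much probability as
its tip can buy, as long as the price stays below the cap. This is the
source of both the better efficiency and the lower regret.

The change has costs. It needs unbiasable randomness after the block is
fixed, and room to record the bids of about four blocks' worth of
transactions. The improvement is in the worst case; with symmetric
independent valuations and unit sizes, an FPA already has an efficient
equilibrium. The miner can be indifferent between the intended block
and others, and Theorem~\ref{t:poa} assumes that it builds the intended
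one. Finally, OCA-proofness concerns only the coalition of the miner
and all users. We make no claim about the smaller coalitions studied
in~\cite{CS23}.

\paragraph{Outside the scope of the barrier.}
Theorem~\ref{t:barrier} shows where to look for a guarantee above~$3/4$.
One can let the burn depend on the bids, and accept an incentive to
evade it. Or one can seal the bids and rely on the miner's ignorance of
the valuations, or let the miner act on what it knows.
Theorem~\ref{t:any} shows that no combination of these reaches full
efficiency net of the burn, but the exact limit is open. So are the
exact constant for deterministic mechanisms and the exact constant for
each fixed block size.

\paragraph{Multi-block time scales.}
Our results hold the base fee fixed and treat the miner as myopic. It
would be interesting to know how the barrier changes when users can wait
for another miner, and whether the guarantee extends to blocks with
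several scarce resources.

\end{document}
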